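\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzero}{\boldsymbol 0}
\DeclareMathOperator{\dist}{dist}

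\title{A Short Proof of Acceleration and Implicit Regularization\\ in Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Maunu and Molina-Fructuoso that Polyak and Nesterov momentum stay incoherent and converge at an accelerated rate in Gaussian phase retrieval. The main observation is that, with $O(n\log n)$ samples, the Hessian is close to one fixed matrix throughout the incoherent region. A single estimate for a linear recursion then treats both methods and all times at once. The proof also avoids an invalid contraction step in the original argument. The stated rate requires a lower bound on the step size that the original statement omits, and we show that such a bound is necessary.
\end{abstract}

\section{Introduction}

First-order methods often solve nonconvex estimation problems much faster than the worst-case curvature would suggest. One explanation is \emph{implicit regularization}: the iterates never visit the places where the curvature is bad, although nothing in the algorithm keeps them away. A standard test case is phase retrieval, in which $\bx_*\in\R^n$ is to be recovered from
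\[
 y_i=(\ba_i^T\bx_*)^2,\qquad i=1,\dots,m .
\]
For Gaussian $\ba_i$, Ma, Wang, Chi and Chen \cite{ma} proved that the error of gradient descent stays nearly orthogonal to every $\ba_i$. They deduced that $O(\log n\log(1/\epsilon))$ iterations give accuracy $\epsilon$. The main theorem of Maunu and Molina-Fructuoso \cite[Theorem 2]{mm} is the corresponding statement for Polyak and Nesterov momentum, with $\sqrt{\log n}$ in place of $\log n$.

Their argument imports three lemmas from \cite{ma}, one on the Hessian and two on the initialization. For each method it then runs an induction through three mutually dependent lemmas, and it switches to a different argument after $n$ iterations. The purpose of this paper is to give a direct proof that uses only textbook facts.

\subsection{Outline of Contributions}

\begin{enumerate}
\item We show in a few lines that the Hessian is close to $2\bI+4\bx_*\bx_*^T$ on the whole incoherent region. This replaces the bounds $\frac12\bI\preceq\nabla^2f\preceq O(\log n)\bI$ used in \cite{ma,mm}. Both methods become small perturbations of a linear recursion, and one stability lemma gives both their convergence and their leave-one-out proximity.
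\item We obtain incoherence from a first-exit argument. Since the trajectories have bounded length, one Gaussian tail bound per sensing vector covers all iterations.
\item We recover the theorem of \cite{mm} with the same algorithms, momentum, sample size and rate. One correction is unavoidable. The statement in \cite{mm} lets the step size tend to zero with the momentum fixed, and its rate is then false (Proposition \ref{prop:small}). We prove that rate on an explicit interval of step sizes around $1/(c\log n)$. Over the entire original range we prove incoherence and a corrected rate.
\end{enumerate}

\subsection{Review of Related Work}

Gradient descent with spectral initialization was analyzed by Cand\`es, Li and Soltanolkotabi \cite{cls}. The incoherent region and the leave-one-out sequences, including their use for the initialization, come from \cite{ma}. They were applied to random initialization in \cite{ccfm} and to momentum in \cite{mm}, which contains the only earlier argument for the theorem that we know of. Stopped leave-one-out sequences also occur in matrix completion \cite{cly}.

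Viewing the heavy ball method as a perturbed linear recursion goes back to Polyak \cite{polyak}. Wang, Lin and Abernethy \cite{wla} developed a nonasymptotic version. Our Lemma \ref{lem:stab} is of this type, and its proof is a small-gain argument as used in control theory. Something beyond strong convexity and smoothness is needed, because the heavy ball method does not accelerate on that class of functions \cite{lrp,gtd}.

The random matrix bound \eqref{G3} below is an instance of Chevet's inequality \cite[Section 8.7]{ver}, and Lemma \ref{lem:init} is a form of the Davis--Kahan theorem \cite{dk}. We include proofs of both.

\subsection{Notation}

Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\circ$ for the entrywise product. The matrix $\bA\in\R^{m\times n}$ has rows $\ba_i^T$. In the lemmas and proofs, $O(\cdot)$ hides only absolute constants. Throughout, $n\ge2$ and
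\[
 K=5\sqrt{\log n},\qquad \bH=2\bI+4\bx_*\bx_*^T .
\]

\section{Background}

\subsection{Phase Retrieval}

\begin{assump}\label{as}
The signal $\bx_*$ is a fixed unit vector, and $\ba_1,\dots,\ba_m$ are independent with law $\mathcal N(\bzero,\bI)$.
\end{assump}

The least squares cost and its Hessian are
\[
 f(\bx)=\frac1{4m}\sum_{i=1}^m\big((\ba_i^T\bx)^2-y_i\big)^2,\qquad
 \nabla^2f(\bx)=\frac1m\sum_{i=1}^m\big(3(\ba_i^T\bx)^2-y_i\big)\ba_i\ba_i^T .
\]
Let $\bY=\frac1m\sum_iy_i\ba_i\ba_i^T$, so that $\E\bY=\bH/2$. The spectral initialization is
\[
 \bx^0=\bx(\bY):=\sqrt{\lambda/3}\,\bv,
\]
where $\lambda$ is the top eigenvalue of $\bY$ and $\bv$ is a corresponding unit eigenvector. Error is measured by $\dist(\bx,\bx_*)=\min_\pm\|\bx\pm\bx_*\|$. Negating $\bv$ negates every iterate below, so we adopt the usual convention $\bv^T\bx_*\ge0$.

\subsection{Accelerated Methods in Phase Retrieval}

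Starting from $\bx^1=\bx^0$, the methods of Polyak \cite{polyak} and Nesterov \cite{nesterov} are
\begin{align}
 \bx^{t+1}&=\bx^t+\beta(\bx^t-\bx^{t-1})-\eta\nabla f(\bx^t),\tag{\textsf P}\label{P}\\
 \bx^{t+1}&=\bx^t+\beta(\bx^t-\bx^{t-1})-\eta\nabla f\big(\bx^t+\beta(\bx^t-\bx^{t-1})\big).\tag{\textsf N}\label{N}
\end{align}
To allow the normalization of the step size in \cite{ma,mm}, we write $\eta=\alpha\omega$. Here $\alpha$ is deterministic, and either $\omega=1$ or $\omega=\|\bx^0\|^{-2}$.

Put $\gamma=0$ for \eqref{P} and $\gamma=\beta$ for \eqref{N}. For any sequence $(\be^t)$, let $\hat\be^t=\be^t+\gamma(\be^t-\be^{t-1})$. In terms of the error $\bh^t=\bx^t-\bx_*$ and the map $\bg(\bh)=\omega\nabla f(\bx_*+\bh)$, which vanishes at $\bzero$, both methods read
\begin{equation}\label{eq:rec}
 \bh^{t+1}=\bh^t+\beta(\bh^t-\bh^{t-1})-\alpha\,\bg(\hat\bh^t).
\end{equation}

\section{Convergence for Accelerated Gradient Methods}

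Section \ref{sec:reg} describes the region in which $\bg$ is nearly linear. Section \ref{sec:conv} states the theorem and outlines its proof, and Section \ref{sec:disc} compares it with \cite{mm}. Complete proofs are in Appendix \ref{app}.

\subsection{Implicit Regularization}\label{sec:reg}

Fix $\delta\in(0,\frac12]$, and suppose throughout this subsection that
\begin{equation}\label{eq:m}
 m\ge10^4\delta^{-4}nK^2 .
\end{equation}
Centered at $\bx_*$, the region of incoherence and contraction of \cite{ma} is the symmetric convex set
\[
 \cR(\bA)=\{\bh:\ \|\bh\|\le\delta,\ \|\bA\bh\|_\infty\le K\}.
\]
Every $m\times n$ matrix $\bA$ determines its own $y_i$, $f$, $\bY$, $\omega$, $\bg$ and iterates. We call $\bA$ \emph{good} if
\begin{align}
 &\|\ba_i\|\le2\sqrt n\quad\text{and}\quad|\ba_i^T\bx_*|\le K\quad\text{for all }i,\tag{G1}\label{G1}\\
 &\|\bY-\bH/2\|\le\delta^2,\tag{G2}\label{G2}\\
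 &\|\bu\circ\bA\bv\|\le8\big(\sqrt n\,\|\bu\|_\infty+m^{1/4}\|\bu\|_4\big)\|\bv\|\quad\text{for all }\bu\in\R^m,\ \bv\in\R^n.\tag{G3}\label{G3}
\end{align}
Let $\bA^{(j)}$ be $\bA$ with row $j$ replaced by zero, and let $\bA^{(0)}=\bA$.

\begin{lem}[Concentration]\label{lem:good}
Under Assumption \ref{as}, if $n$ is large in terms of $\delta$, then $\bA^{(0)},\dots,\bA^{(m)}$ are all good with probability $1-O(mn^{-12})$.
\end{lem}

The next two lemmas are deterministic. The first is our main observation. It follows by applying \eqref{G3} twice with the weights $\bu=\bA\bh$.

\begin{lem}[Near linearity]\label{lem:lin}
If $\bA$ is good, then for all $\bh,\bh'\in3\cR(\bA)$,
\[
 \|\bg(\bh)-\bg(\bh')-\bH(\bh-\bh')\|\le O(\delta)\,\|\bh-\bh'\| .
\]
\end{lem}

\begin{lem}[Initialization]\label{lem:init}
If $\bY,\bY'$ are symmetric matrices within distance $\frac14$ of $\bH/2$, then $\|\bx(\bY)-\bx(\bY')\|\le2\|(\bY-\bY')\,\bx(\bY')\|$.
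\end{lem}

\subsection{Convergence of (\textsf P) and (\textsf N)}\label{sec:conv}

\begin{thm}[Convergence of \eqref{P} and \eqref{N}]\label{thm:main}
Fix $\epsilon\in(0,1)$, $\Theta\ge2$ and a compact set $J\subset(\frac8{81},2)$. There are $C,\nu>0$, depending only on these, such that the following holds under Assumption \ref{as}. Let $m\ge Cn\log n$, $c\ge1$, $0\le\theta\le\Theta$, and
\[
 \beta=\frac{\sqrt{c\log n}-\sqrt{1/2}}{\sqrt{c\log n}+\sqrt{1/2}},\qquad
 \eta=\frac{\theta}{c\log n}\quad\text{or}\quad\eta=\frac{\theta}{c\log n\,\|\bx^0\|^2}.
\]
With probability at least $1-Cmn^{-12}$, the spectrally initialized iterates of \eqref{P} and \eqref{N} satisfy, for all $t\ge0$,
\begin{align}
 \dist(\bx^t,\bx_*)&\le\epsilon\,(1-\sqrt\eta/2)^t&&\text{if }\theta\in J,\label{eq:rate}\\
 \dist(\bx^t,\bx_*)&\le\epsilon\,\big(1-\nu\theta/\sqrt{c\log n}\big)^t&&\text{for any }\theta,\label{eq:rate2}\\
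 \max_j|\ba_j^T(\bx^t-\bx_*)|&\le5\sqrt{\log n}&&\text{for any }\theta.\label{eq:inc}
\end{align}
\end{thm}

The particular tuning plays little role in the proof. Write $\sigma=1-\beta$, and let $\rho=1-r$ be the rate to be proved. We only use that $\alpha>0$ and, for some constant $\nu\in(0,\frac12]$,
\begin{equation}\label{eq:par}
 0<\sigma\le\nu/4,\qquad r+\nu\sqrt\alpha\le\sigma/2,\qquad \nu\alpha\le r(\sigma-r)\le(2-\nu)\alpha .
\end{equation}
These conditions place the characteristic roots of the linearized recursion inside the circle of radius $\rho$, with enough room to absorb a perturbation.

\begin{lem}[Stability]\label{lem:stab}
Assume \eqref{eq:par}. Let $M=26/\nu^2$, $b\ge0$ and $T\in\{0,1,\dots,\infty\}$. Suppose that $\be^1=\be^0$ and, for $1\le t<T$,
\[
 \be^{t+1}=\be^t+\beta(\be^t-\be^{t-1})-\alpha(\bH\hat\be^t+\bxi^t),\qquad\|\bxi^t\|\le\|\hat\be^t\|/M+b .
\]
Then $\|\be^t\|\le M(\rho^t\|\be^0\|+b)$ for all $t\le T$.
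\end{lem}

To prove the theorem, we run the method on all $m+1$ matrices $\bA^{(j)}$.
\begin{enumerate}
\item Until it leaves its region, each run converges at rate $\rho$ by Lemmas \ref{lem:lin} and \ref{lem:stab}. Its path is therefore short.
\item The $j$th path is independent of $\ba_j$, so the whole path is nearly orthogonal to $\ba_j$.
\item Up to the first exit, the same two lemmas keep all runs close together. Each $\ba_j$ is nearly orthogonal to one of them, hence to all of them. So no run can be the first to exit.
\end{enumerate}

\subsection{Discussion}\label{sec:disc}

\paragraph{The step size.}
The theorem in \cite{mm} asserts \eqref{eq:rate} and \eqref{eq:inc}, with an unspecified constant in place of $5$ and failure probability $O(mn^{-9})$, for $0\le\eta\lesssim1/(c\log n\,\|\bx^0\|^2)$. Theorem \ref{thm:main} gives both conclusions at the matched tuning $\theta=1$ and on an interval around it. Its constants do not depend on $c$, so every step size $0<\eta\le1/\log n$ attains \eqref{eq:rate} when $c$ is chosen to match it. For a given $c$, however, a constant lower bound on $\theta$ is necessary.

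\begin{prop}\label{prop:small}
In Theorem \ref{thm:main}, let $0<\theta\le10^{-4}$. With probability at least $1-Cmn^{-12}$, the inequality in \eqref{eq:rate} fails for all large $t$.
\end{prop}

The endpoints $\frac8{81}$ and $2$ are the exact thresholds, as $n\to\infty$, for the quadratic cost with Hessian $\bH$ (Appendix \ref{app:small}). We do not prove that they are exact for $f$. For any fixed $\theta>0$ and $c$, the bound \eqref{eq:rate2} still gives the iteration count $O(\sqrt{\log n}\log(1/\epsilon))$.

\paragraph{The contraction step.}
The argument in the arXiv version of \cite{mm} rests on the claim that the Euclidean norm of the pair $(\bh^t,\bh^{t-1})$ shrinks by a factor $1-\Omega(1/\sqrt{c\log n})$ at every step. This is deduced from the eigenvalues of the iteration matrix, which is not normal, and the claim fails at the first step. Indeed, $\bh^1=\bh^0$ and Lemma \ref{lem:lin} give $\|\bh^2\|\ge(1-7\alpha)\|\bh^0\|$, where $\alpha=\theta/(c\log n)$. Lemma \ref{lem:stab} needs no one-step contraction.

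\paragraph{Constant parameters.}
The conditions \eqref{eq:par} do not involve $n$. They hold, for example, with $\nu=\frac14$, $\beta=\frac{15}{16}$, $\alpha=2^{-10}$ and $r=\frac1{64}$. With this tuning, the same proof gives accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations from $O(n\log n)$ samples.

\section{Conclusions}

On the incoherent region, the phase retrieval cost is nearly a fixed quadratic. Convergence and implicit regularization of both momentum methods follow from this fact and the stability of one linear recursion. The argument is local, and it does not address random initialization.

\appendix
\section{Proof of the Main Theorem}\label{app}

We use three standard facts, all of them only in the proof of Lemma \ref{lem:good}.
\begin{enumerate}
\item \emph{Gaussian concentration} \cite[Theorem 5.6]{blm}. If $\bz$ is standard Gaussian and $F$ is $\ell$-Lipschitz, then $\PP(F(\bz)>\E F(\bz)+s)\le e^{-s^2/(2\ell^2)}$.
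\item \emph{Bernstein's inequality} \cite[Section 2.8]{blm}. If $\E|Z|^k\le\frac{k!}2VB^{k-2}$ for all integers $k\ge2$, then the mean of $m$ independent copies of $Z$ differs from $\E Z$ by more than $s$ with probability at most $2e^{-ms^2/(2V+2Bs)}$.
\item \emph{Nets} \cite[Sections 4.2 and 4.4]{ver}. The unit sphere of $\R^n$ has a $\frac12$-net of size at most $5^n$ and a $\frac14$-net of size at most $9^n$. The maximum of a seminorm on the sphere is at most twice its maximum on the first net. The same holds for the absolute value of a quadratic form and the second net.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume that $n$ is large, since otherwise the probability bound is empty for large $C$. Assume \eqref{eq:par} for now; Step 4 verifies it. Take $\delta\le\epsilon$ sufficiently small in terms of $\nu$, and take $C$ large enough for \eqref{eq:m}. In particular, the factor $O(\delta)$ in Lemma \ref{lem:lin} is at most $1/M$. For good $\bA$ this also gives $\|\bg(\bh)\|\le7\|\bh\|$ on $3\cR(\bA)$.

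\paragraph{Step 1: convergence until exit.}
Consider the run on any good matrix $\bA$. Let $T\le\infty$ be the first $t\ge0$ with $\bh^t\notin\cR(\bA)$. Since $\bx(\bH/2)=\bx_*$, Lemma \ref{lem:init} gives $\|\bh^0\|\le2\delta^2$. For $1\le t<T$ we have $\hat\bh^t\in3\cR(\bA)$. Lemma \ref{lem:lin} with $\bh'=\bzero$ and Lemma \ref{lem:stab} with $b=0$ therefore give
\begin{equation}\label{eq:decay}
 \|\bh^t\|\le2M\delta^2\rho^t\le\delta\rho^t\qquad(t\le T).
\end{equation}
By \eqref{eq:rec},
\begin{equation}\label{eq:vel}
 \|\bh^{t+1}-\bh^t\|\le\beta\|\bh^t-\bh^{t-1}\|+7\alpha\|\hat\bh^t\|\qquad(1\le t<T).
\end{equation}
We sum over $t$, using $\bh^1=\bh^0$, $\|\hat\bh^t\|\le3\delta\rho^{t-1}$ and $\sigma r\ge\nu\alpha$. This bounds the length of the path:
\begin{equation}\label{eq:length}
 \|\bh^0\|+\sum_{t<T}\|\bh^{t+1}-\bh^t\|\le\delta+\frac{21\alpha\delta}{\sigma r}\le\delta+\frac{21\delta}\nu\le\frac12 .
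\end{equation}

\paragraph{Step 2: one tail bound for each row.}
Mark the objects belonging to $\bA^{(j)}$ with a superscript $(j)$. Fix $j\ge1$, condition on a good value of $\bA^{(j)}$, and put
\[
 S=|\ba_j^T\bh^{0,(j)}|+\sum_{t<T^{(j)}}|\ba_j^T(\bh^{t+1,(j)}-\bh^{t,(j)})| .
\]
Only $\ba_j$ is random here. By \eqref{eq:length}, $2S$ is at most a convex combination of absolute values of standard Gaussian variables. Convexity of the exponential gives $\E e^{2KS}\le2e^{K^2/2}$, so $\PP(S>K/2)\le2e^{-K^2/2}\le2n^{-12}$. By Lemma \ref{lem:good} and a union bound over $j$, with probability $1-O(mn^{-12})$ all the $\bA^{(j)}$ are good and
\begin{equation}\label{eq:own}
 |\ba_j^T\bh^{t,(j)}|\le K/2\qquad(1\le j\le m,\ t\le T^{(j)}).
\end{equation}
The rest of the proof takes place on this event.

\paragraph{Step 3: no run exits.}
Suppose that $\tau=\min_{0\le j\le m}T^{(j)}$ is finite. Fix $j\ge1$, and let $\be^t=\bh^t-\bh^{t,(j)}$ and $\Delta=K^3\sqrt n/m$. By Lemma \ref{lem:init}, \eqref{G1} and \eqref{eq:own},
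\[
 \|\be^0\|\le\frac2m\,y_j\,\|\ba_j\|\,|\ba_j^T\bx^{0,(j)}|\le6\Delta .
\]
Hence $\omega^{(j)}/\omega=1+O(\Delta)$. If $\bh\in3\cR(\bA)$ and $\bx=\bx_*+\bh$, then $|\ba_j^T\bx|\le4K$, so
\[
 \bg(\bh)-\bg^{(j)}(\bh)=\Big(1-\frac{\omega^{(j)}}\omega\Big)\bg(\bh)+\frac{\omega^{(j)}}m\big((\ba_j^T\bx)^2-y_j\big)(\ba_j^T\bx)\,\ba_j
\]
has norm $O(\Delta)$. For $t<\tau$, both $\bh^t$ and $\bh^{t,(j)}$ lie in $\cR(\bA)$; for the latter, \eqref{eq:own} supplies the constraint from row $j$. Lemma \ref{lem:lin} now gives
\[
 \|\bg(\hat\bh^t)-\bg^{(j)}(\hat\bh^{t,(j)})-\bH\hat\be^t\|\le\|\hat\be^t\|/M+O(\Delta)\qquad(1\le t<\tau).
\]
Subtracting the two recursions and applying Lemma \ref{lem:stab} yields $\|\be^\tau\|=O(M\Delta)$. By \eqref{eq:m} we have $\Delta\le\delta K/\sqrt n$, so $\|\be^\tau\|\le K/(8\sqrt n)$ for small $\delta$.

Thus any two runs are within $K/(4\sqrt n)$ of each other at time $\tau$. For all $i\ge1$ and $j\ge0$,
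\[
 |\ba_i^T\bh^{\tau,(j)}|\le|\ba_i^T\bh^{\tau,(i)}|+2\sqrt n\cdot\frac K{4\sqrt n}\le K .
\]
Also $\|\bh^{\tau,(j)}\|\le\delta$ by \eqref{eq:decay}. So no run exits at time $\tau$, a contradiction. Therefore $\bh^t\in\cR(\bA)$ for all $t$, which is \eqref{eq:inc}, and \eqref{eq:decay} gives $\|\bh^t\|\le\epsilon(1-r)^t$ for all $t$.

\paragraph{Step 4: the parameters.}
Put $L=c\log n$, so that $\alpha=\theta/L$ and $\sigma=\sqrt2/(\sqrt L+\sqrt{1/2})$. As $n\to\infty$, we have $\sigma\to0$ and $\sigma\sqrt L\to\sqrt2$, uniformly in $c\ge1$. For large $n$, the first condition in \eqref{eq:par} thus holds, and $1\le\sigma\sqrt L\le\sqrt2$.

For \eqref{eq:rate}, take $r=(1+\nu)\sqrt\alpha/2$. This is at least $\sqrt\eta/2$, since $\omega=1+O(\delta^2)$ by \eqref{G2}. With $\zeta=\sigma/\sqrt\alpha$, the other two conditions read
\[
 1+3\nu\le\zeta,\qquad \nu\le\tfrac{1+\nu}2\big(\zeta-\tfrac{1+\nu}2\big)\le2-\nu .
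\]
For $\theta\in J$ and large $n$, the number $\zeta$ lies in a fixed compact subset of $(1,\frac92)$. Both conditions then hold for small $\nu$.

For \eqref{eq:rate2} with $\theta>0$, take $r=2\nu\alpha/\sigma\ge\nu\theta/\sqrt L$. Since $\alpha\le\Theta\sigma^2$, we have $r+\nu\sqrt\alpha\le\nu(2\Theta+\sqrt\Theta)\sigma\le\sigma/2$ for small $\nu$. Then $r(\sigma-r)$ lies between $r\sigma/2=\nu\alpha$ and $r\sigma=2\nu\alpha$, as required. If $\theta=0$, the iterates are constant, and the claims are those already proved for $t=0$. \qed

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:good}]
Condition \eqref{G1} fails with probability at most $m(e^{-n/2}+2e^{-K^2/2})$.

For \eqref{G2}, define $\widetilde\bY$ like $\bY$, with $y_i\mathbf 1\{y_i\le K^2\}$ in place of $y_i$. It equals $\bY$ under \eqref{G1}. For a unit vector $\bv$, the variable $Z=y_1\mathbf 1\{y_1\le K^2\}(\ba_1^T\bv)^2$ satisfies, by H\"older's inequality,
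\[
 \E Z^k\le K^{2k-2}\,\E\big[y_1(\ba_1^T\bv)^{2k}\big]\le K^{2k-2}(2k+1)!!\le K^{2k-2}\,3^k\,k! .
\]
Apply Bernstein's inequality with $V=18K^2$, $B=3K^2$ and $s=\delta^2/8$ on a $\frac14$-net. By \eqref{eq:m}, $\|\widetilde\bY-\E\widetilde\bY\|\le\delta^2/4$ except with probability $2\cdot9^ne^{-3n}$. By Cauchy--Schwarz, $\|\E\widetilde\bY-\bH/2\|=O(\PP(y_1>K^2)^{1/2})\le\delta^2/4$ for large $n$. So \eqref{G2} holds with $\delta^2/2$ in place of $\delta^2$.

For \eqref{G3}, consider the norm
\[
 N(\bz)=\sup\{\|\bu\circ\bz\|:\ \sqrt n\,\|\bu\|_\infty+m^{1/4}\|\bu\|_4\le1\}.
\]
By H\"older's inequality, $N(\bz)\le n^{-1/2}\|\bz\|$ and $N(\bz)\le m^{-1/4}\|\bz\|_4$. Thus $N$ is $n^{-1/2}$-Lipschitz and has Gaussian mean at most $3^{1/4}$. It follows that $\PP(N(\bA\bv)>4)\le e^{-3n}$ for each unit vector $\bv$. A $\frac12$-net gives \eqref{G3} except with probability $5^ne^{-3n}$.

Finally, replacing a row by zero preserves \eqref{G1} and \eqref{G3}, and it changes $\bY$ by at most $4nK^2/m\le\delta^2/2$.
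\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $\bh\in3\cR(\bA)$, $\bu=\bA\bh$ and $q=m^{-1/4}\|\bu\|_4$. Since $\|\bu\|_\infty\le3K$ and $K\sqrt n\le\delta\sqrt m$, condition \eqref{G3} gives
\[
 \|\bu\circ\bA\bv\|\le8\sqrt m\,(3\delta+q)\,\|\bv\| .
\]
First take $\bv=\bh$. The left side is then $\sqrt m\,q^2$, so $q^2\le24\delta(3\delta+q)$, and hence $q\le27\delta$. Now take any unit vector $\bv$, which gives $\|\bu\circ\bA\bv\|\le240\delta\sqrt m$. With $\bs=\bA\bx_*$, we also have $\|\bs\circ\bA\bv\|^2=m\,\bv^T\bY\bv\le4m$. By Cauchy--Schwarz,
\[
 \bv^T\big(\nabla^2f(\bx_*+\bh)-2\bY\big)\bv=\frac1m\sum_i(6s_iu_i+3u_i^2)(\ba_i^T\bv)^2=O(\delta).
\]
By \eqref{G2}, $\|2\bY-\bH\|\le2\delta^2$ and $\omega=1+O(\delta^2)$. So the Jacobian of $\bg$ is within $O(\delta)$ of $\bH$ on the convex set $3\cR(\bA)$. Integrating from $\bh'$ to $\bh$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
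Let $(\lambda,\bv)$ and $(\lambda',\bv')$ be the top eigenpairs. Let $\varphi$ be the angle between $\bv$ and $\bv'$, and put $d=\|(\bY-\bY')\bv'\|$. By Weyl's inequality, $\lambda,\lambda'\in[\frac{11}4,\frac{13}4]$ and all other eigenvalues are at most $\frac54$. Expanding $\bv'$ in an eigenbasis of $\bY$ gives
\[
 d^2=\|(\bY-\lambda'\bI)\bv'\|^2\ge(\lambda-\lambda')^2\cos^2\varphi+\sin^2\varphi .
\]
Hence $\sin\varphi\le d$ and $|\lambda-\lambda'|\le d$. The case $\bY'=\bH/2$ and our sign convention show that $\bv$ makes an angle of at most $\arcsin\frac14$ with $\bx_*$, and likewise for $\bv'$. So $\varphi$ is acute and $\|\bv-\bv'\|\le\sqrt2\,d$. Therefore
\[
 \|\bx(\bY)-\bx(\bY')\|\le\sqrt{2\lambda/3}\,d+\big|\sqrt{\lambda/3}-\sqrt{\lambda'/3}\big|\le1.7\,d\le2\sqrt{\lambda'/3}\,d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
On the eigenspace of $\bH$ with eigenvalue $\lambda\in\{2,6\}$, the recursion has characteristic polynomial
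\[
 p(z)=(z-1)(z-\beta)+\alpha\lambda\big(z+\gamma(z-1)\big)=(z-z_1)(z-z_2).
\]
We first check that the gaps $d_i=\rho-|z_i|$ satisfy
\begin{equation}\label{eq:gap}
 d_1,d_2>0,\qquad d_1d_2\ge\nu^2\alpha .
\end{equation}
By \eqref{eq:par}, $\beta\ge\frac78$, $\alpha\le\frac1{64}$ and $0<r\le\nu/8$. So $z_1+z_2>0$ and $z_1z_2=\beta-\alpha\lambda\gamma\in(0,\beta]$. Also $\rho-\sqrt\beta\ge\sigma/2-r\ge\nu\sqrt\alpha$. Nonreal roots have modulus at most $\sqrt\beta$, which gives \eqref{eq:gap}. Real roots are positive, the smaller is at most $\sqrt\beta<\rho$, and
\[
 d_1d_2=p(\rho)\ge2\alpha(1-2r)-r(\sigma-r)\ge\nu\alpha/2,
\]
which again gives \eqref{eq:gap}.

By passing to limits, we may assume that $T$ is finite and $b>0$. Put $\phi_t=\rho^t\|\be^0\|+b$, so that $\rho\phi_t\le\phi_{t+1}$, and let $E=\max_{t\le T}\|\be^t\|/\phi_t$. Then $\|\hat\be^t\|\le4E\phi_t$, and so $\|\bxi^t\|\le X\phi_t$ with $X=1+4E/M$.

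Let $\bP$ be the orthogonal projection onto the eigenspace, and let $\bw^t=\bP(\be^t-z_1\be^{t-1})$. The recursion splits into two recursions of first order:
\[
 \bw^{t+1}=z_2\bw^t-\alpha\bP\bxi^t,\qquad \bP\be^t=z_1\bP\be^{t-1}+\bw^t .
\]
Since $|1-z_1|=p(1)/|1-z_2|\le6\alpha/d_2$, we have $\|\bw^1\|\le7\alpha\phi_1/d_2$. Induction on the first recursion, and then on the second, gives for $1\le t\le T$
\[
 \|\bw^t\|\le\frac{\alpha(7+X)}{d_2}\,\phi_t,\qquad
 \|\bP\be^t\|\le\Big(1+\frac{\alpha(7+X)}{d_1d_2}\Big)\phi_t .
\]
Adding the two eigenspaces and using \eqref{eq:gap}, we obtain $E\le(18+8E/M)/\nu^2=(18M+8E)/26$. Thus $E\le M$.
\end{proof}

\section{The Restriction on the Step Size}\label{app:small}

This appendix is not used in the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:small}]
On the event of Step 2, inequality \eqref{eq:vel} holds for all $t\ge1$. Put $q=28\alpha/\sigma$. Since $\sqrt\alpha\le\sigma/100$, we have $q\le0.28\sqrt\alpha<\min(\sigma,\sqrt\eta)/2$.

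Suppose that $\|\bh^t-\bh^{t-1}\|\le q\|\bh^t\|$, as is true for $t=1$. Then $\|\hat\bh^t\|\le2\|\bh^t\|$, and \eqref{eq:vel} gives
\[
 \|\bh^{t+1}-\bh^t\|\le(\beta q+14\alpha)\|\bh^t\|=q(1-\sigma/2)\|\bh^t\|\le q(1-q)\|\bh^t\| .
\]
Hence $\|\bh^{t+1}\|\ge(1-q)\|\bh^t\|$, and the supposition holds at $t+1$. Since $\|\bh^t\|<1$, it follows that $\dist(\bx^t,\bx_*)=\|\bh^t\|\ge(1-q)^t\|\bh^0\|$ for all $t$.

The top eigenvalue of $\bY$ is homogeneous of degree four in $\bA$, so it equals $3$ with probability zero. Thus $\bh^0\ne\bzero$ almost surely, and the claim follows from $q<\sqrt\eta/2$.
\end{proof}

Finally, consider the quadratic cost with Hessian $\bH$, for which the roots of $p$ determine the rate. Take $\eta=\alpha$ and $\lambda=2$, fix $\theta>0$, and let $n\to\infty$, so that $\zeta=\sigma/\sqrt\alpha\to\sqrt{2/\theta}$. If $\theta<\frac8{81}$, then
\[
 p(1-\sqrt\alpha/2)=\alpha\big(\tfrac94-\tfrac\zeta2+o(1)\big)<0<p(1).
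\]
If $\theta>2$, then $\sqrt{z_1z_2}=1-(\zeta+o(1))\sqrt\alpha/2>1-\sqrt\alpha/2$. In either case some root has modulus greater than $1-\sqrt\eta/2$, so the rate in \eqref{eq:rate} fails for this quadratic.

\end{document}
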